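# Blind Deconvolution with Partial Autocorrelations: Thresholds for Almost-Everywhere Recovery by the Lifted SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted semidefinite program (SDP) recovers almost every pair of signals of lengths $L_1\le L_2$ from their convolution and both autocorrelations. We determine how much of the autocorrelations it needs for this in the noiseless case. We allow any $m$ real linear measurements of the two autocorrelations, fixed in advance, and put $N=L_1+L_2$. For real signals the least possible $m$ is exactly $1+\min\{L_1,\lceil N/3\rceil\}$. For complex signals it lies between $\min\{2L_1,\lceil 2N/3\rceil\}$ and $\min\{2L_1,\lfloor 2N/3\rfloor+1\}$, which differ by at most one. For $L_2\le 2L_1$ this is one third of the autocorrelation data, up to an additive constant. Below the lower bounds, every choice of measurements fails on a nonempty open set of signals, although two measurements already make almost every pair identifiable. For complex signals of equal length $L$, we also show that the first $k_1,k_2\ge1$ lags of the two autocorrelations suffice if and only if $k_1+k_2\ge L$ and $(k_1,k_2)\ne(L/2,L/2)$.

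## I. Introduction

A receiver that observes a signal through an unknown time-invariant channel sees a product of two polynomials, and it needs side information to decide which zeros belong to which factor. One option is a random subspace model [1]. A deterministic option is to know the two autocorrelations, which leads to vectorial phase retrieval [2]. Jaganathan and Hassibi [3] showed that a lifted SDP then recovers almost every pair. Walk, Jung, Pfander and Hassibi [4] extended this to all coprime pairs with nonzero end coefficients. Later work established stability for real signals [5], described all rank-one solutions [6], and treated polarimetric measurements [7].

The guarantees for this SDP use both autocorrelations in full, and it is remarked in [4] that neither can be left out of the feasibility program. For complex signals they amount to $2N-2$ real numbers beyond the convolution. We ask how far this number can be lowered if almost every pair is still to be recovered. Thresholds for almost-everywhere identifiability have been studied in phase retrieval [8], [9], but identifiability does not decide our question, because here it needs only two extra numbers. A larger lower bound must come from the relaxation itself. We know of no earlier bound of this kind for this program.

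We show that for $L_2\le 2L_1$ one third of the autocorrelation data is necessary and sufficient, up to an additive constant. The upper bound uses power spectrum samples of one signal and the energy of the other. For complex signals it lowers the total count from $4N-4$ to about $8N/3$ real numbers. The lower bound holds for every fixed family of linear measurements of the autocorrelations, however specially designed. For complex signals of equal length we also find the exact threshold for truncated autocorrelations, which is about one half of the data. Both results rest on a description of the ambiguities created by the relaxation, so we begin there.

## II. Ambiguities of the Lifted Program

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $1\le L_1\le L_2$ and $n_i=L_i-1$. For $\mathbf x=(\mathbf x_1,\mathbf x_2)\in\mathbb F^{L_1}\times\mathbb F^{L_2}$ put $X_i(z)=\sum_{k=0}^{n_i}x_{i,k}z^k$. To a Hermitian matrix $\mathbf X\in\mathbb F^{N\times N}$ with blocks $\mathbf X_{ij}$ we attach
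$$
\Gamma_{\mathbf X}(\theta)=\Big(\sum_{k,l}(\mathbf X_{ij})_{kl}\,e^{\mathrm i(k-l)\theta}\Big)_{i,j=1}^2=\begin{pmatrix}A_{\mathbf X}&C_{\mathbf X}\\ \overline{C_{\mathbf X}}&B_{\mathbf X}\end{pmatrix}.
$$
For $\mathbf X=\mathbf x\mathbf x^*$ we drop the index, so that at $z=e^{\mathrm i\theta}$
$$
A=|X_1|^2,\qquad B=|X_2|^2,\qquad C=X_1\overline{X_2}.
$$
The Fourier coefficients of $A$ and $B$ are the autocorrelations. Those of $C$ form the convolution of $\mathbf x_1$ with the conjugate time reversal of $\mathbf x_2$. This reversal preserves the autocorrelation, so we may regard $C$ as the observed convolution, as in [4].

To treat both fields together, let $\mathcal P_d$ be the $(d+1)$-dimensional space of real forms of degree $d$ in two variables $\xi,\eta$, with $\mathcal P_d=\{0\}$ for $d<0$. We read a form as a function of $\theta$ through
$$
(\xi,\eta)=(1,\cos\theta)\quad\text{if }\mathbb F=\mathbb R,\qquad(\xi,\eta)=(\cos\tfrac\theta2,\sin\tfrac\theta2)\quad\text{if }\mathbb F=\mathbb C .
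$$
In the complex case, $\mathcal P_d$ consists of the real functions with frequencies $-d/2,-d/2+1,\dots,d/2$. Thus $(A,B)\in\mathcal P_{d_1}\times\mathcal P_{d_2}$, where
$$
d_i=n_i\quad\text{if }\mathbb F=\mathbb R,\qquad d_i=2n_i\quad\text{if }\mathbb F=\mathbb C .
$$
Divisibility in these spaces refers to forms, and inequalities are meant for all $\theta$. *Positive* means strictly positive. The positive elements form an open subset of $\mathcal P_d$. It contains the constant function $1$ if $\mathbb F=\mathbb R$ or $d$ is even.

**Definition 1 (Designs).** A *design of size $m$* is a linear map $\mathcal M:\mathcal P_{d_1}\times\mathcal P_{d_2}\to\mathbb R^m$. It *recovers* $\mathbf x$ if $\mathbf x\mathbf x^*$ is the only solution of
$$
\text{find }\mathbf X\in\mathbb F^{N\times N}\quad\text{s.t.}\quad\mathbf X\succeq0,\quad C_{\mathbf X}=C,\quad\mathcal M(A_{\mathbf X},B_{\mathbf X})=\mathcal M(A,B).\tag{1}
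$$
Otherwise it *fails* at $\mathbf x$.

The program of [3], [4] is the case in which $\mathcal M$ is the identity.

*Remark.* By the Fejér–Riesz theorem, the polynomial map $\mathbf x\mapsto(A,B)$ attains every positive pair. Hence a nonempty open set of positive pairs has a nonempty open preimage, and a proper algebraic set of pairs has a preimage of measure zero. We may therefore argue with $(A,B)$ in place of $\mathbf x$.

*a) Rank-One Ambiguities.* These come from exchanging zeros [4], and two measurements remove them. The argument is of a type familiar from phase retrieval [10].

**Proposition 1.** *Almost every $\mathbf x\in\mathbb F^N$ is determined up to global phase by $C$, $A(0)$ and $A(\pi)$.*

*Proof.* For almost every $\mathbf x$, the polynomial $z^{n_2}C$ has degree $N-2$ and simple zeros different from $0,\pm1$. Every candidate for $X_1$ has the form $c\prod_{f\in S}f$, where $S$ is a set of its monic irreducible factors over $\mathbb F$. A candidate must satisfy
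$$
A(0)/A(\pi)=\prod_{f\in S}|f(1)/f(-1)|^2 .
$$
The coefficients of the irreducible factors, together with two scalars, are local coordinates for $\mathbf x$. Each $|f(1)/f(-1)|^2$ is a nonconstant rational function of the real coordinates of $f$. So different sets $S$ give different products almost everywhere. This determines $S$, and $A(0)$ determines $|c|$. Division then gives $\mathbf x_2$. ∎

*b) Convex Ambiguities.* Call $\mathbf x$ *regular* if $X_1,X_2$ are coprime, have degrees $n_1,n_2$, and have no zeros on the unit circle. Almost every $\mathbf x$ is regular.

**Lemma 1.**

*(i) Let $\mathbf x$ be regular, $\mathbf X\succeq0$ and $C_{\mathbf X}=C$. Then $P=A_{\mathbf X}-A$ and $Q=B_{\mathbf X}-B$ satisfy*
$$
BP+AQ\ge0,\tag{2}
$$
*and $P=Q=0$ only if $\mathbf X=\mathbf x\mathbf x^*$.*

*(ii) Let $A,B>0$ and $0\ne(P,Q)\in\ker\mathcal M$. If*
$$
BP+AQ+tPQ\ge0\quad\text{for all small }t>0,\tag{3}
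$$
*then $\mathcal M$ fails at $\mathbf x$. In particular, it fails if $BP+AQ>0$.*

Part (i) is a pointwise version of the Sylvester dual certificate of [3], [4]. Part (ii) follows from matrix spectral factorization. The proofs are in Appendix A.

## III. Blind Deconvolution with Partial Autocorrelations via SDP

### A. Coprime Forms

We use Sylvester's theorem in the following form. If $f\in\mathcal P_p$ and $g\in\mathcal P_q$ are nonzero and coprime, then
$$
f\,\mathcal P_{t-p}+g\,\mathcal P_{t-q}=\mathcal P_t\qquad\text{for all }t\ge p+q-1.\tag{4}
$$
One borderline case also needs the next lower degree. The following lemma is a special case of Macaulay duality, and we include its short proof.

**Lemma 2.** *Let $J\ge2$, let $G,u\in\mathcal P_J$ be coprime, and let $v\in\mathcal P_J\setminus\operatorname{span}\{G,u\}$. Then $G\mathcal P_{J-2}+u\mathcal P_{J-2}$ is a hyperplane in $\mathcal P_{2J-2}$ that does not contain $v\mathcal P_{J-2}$.*

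*Proof.* By coprimality, $Gs+us'=0$ has only the zero solution in forms of degree less than $J$. So the sum has dimension $2J-2$ and is a hyperplane.

Let $I$ be the ideal generated by $G$ and $u$. Suppose a form $w$ of degree between $J$ and $2J-3$ satisfies $\xi w=Gs+us'$ and $\eta w=Gt+ut'$. Then
$$
G(\eta s-\xi t)+u(\eta s'-\xi t')=0 .
$$
Both brackets have degree less than $J$, so they vanish. Hence $\xi$ divides $s$ and $s'$, and $w\in I$. By descending induction, $v\mathcal P_{J-2}\subset I$ would give $v\in I$, contrary to the assumption. ∎

### B. Main Result

Put
$$
\kappa=\min\Big\{d_1+1,\Big\lceil\frac{d_1+d_2+2}{3}\Big\rceil\Big\}=\begin{cases}\min\{L_1,\lceil N/3\rceil\},&\mathbb F=\mathbb R,\\ \min\{2L_1-1,\lfloor 2N/3\rfloor\},&\mathbb F=\mathbb C.\end{cases}
$$
For $1\le j\le\kappa$ let $\theta_j=(2j-1)\pi/(2\kappa)$ if $\mathbb F=\mathbb R$, and $\theta_j=2\pi j/\kappa$ if $\mathbb F=\mathbb C$.

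**Theorem 1.**

*(a) The design of size $\kappa+1$ that measures*
$$
|X_1(e^{\mathrm i\theta_1})|^2,\ \dots,\ |X_1(e^{\mathrm i\theta_\kappa})|^2,\qquad\|\mathbf x_2\|^2\tag{5}
$$
*recovers almost every $\mathbf x\in\mathbb F^N$. The last measurement can be dropped if one minimizes $\operatorname{tr}\mathbf X$ in (1).*

*(b) Every design of size*
$$
m\le\kappa\quad(\mathbb F=\mathbb R),\qquad m<\min\{2L_1,\,2N/3\}\quad(\mathbb F=\mathbb C)
$$
*fails on a nonempty open subset of $\mathbb F^N$.*

*Remark.* The least size of a design that recovers almost every signal is therefore $\kappa+1$, with one possible exception. If $\mathbb F=\mathbb C$, $3\mid N$ and $L_2<2L_1$, it is $\kappa$ or $\kappa+1$. The smaller value does occur, since Theorem 2 gives a design of size $4=\kappa$ for $L_1=L_2=3$.

A fixed objective that is linear in the autocorrelations, such as the trace, can save at most one measurement. Indeed, a unique minimizer becomes the unique feasible point once the objective is added to the design.

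*Proof of Theorem 1(a).* Let $\mathbf x$ be regular. Let $\mathbf X\succeq0$ match $C$ and the $\kappa$ samples, and define $P,Q$ as in Lemma 1(i). Then $P(\theta_j)=0$ for all $j$. Write $\langle\cdot\rangle$ for the mean over a period. The energy constraint reads $\langle Q\rangle=0$, and $\operatorname{tr}\mathbf X\le\|\mathbf x\|^2$ reads $\langle P\rangle+\langle Q\rangle\le0$. We show that, for almost every $\mathbf x$, either condition forces $P=Q=0$.

If $\kappa=d_1+1$, then $P$ has more zeros than its degree, so $P=0$. Now (2) gives $Q\ge0$, and $\langle Q\rangle\le0$ gives $Q=0$.

Otherwise $\kappa\le d_1$ and $3\kappa\ge d_1+d_2+2$, so $2\kappa>d_2$. The average over the nodes then equals the mean, both on $\mathcal P_{d_1}$ and on $\mathcal P_{d_2}$. Hence $\langle P\rangle=0$ and $\sum_jQ(\theta_j)\le0$. But (2) gives $Q(\theta_j)\ge0$, so $Q$ also vanishes at every node. Thus
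$$
P=ua,\qquad Q=-ub,\qquad a\in\mathcal P_{r_1},\quad b\in\mathcal P_{r_2},\quad r_i=d_i-\kappa,
$$
where $u\in\mathcal P_\kappa$ has simple zeros at the nodes. Inequality (2) becomes $u(Ba-Ab)\ge0$. Since $u$ changes sign at each node,
$$
B(\theta_j)a(\theta_j)=A(\theta_j)b(\theta_j),\qquad1\le j\le\kappa.\tag{6}
$$

This is a linear system in $r_1+r_2+2\le\kappa$ unknowns, whose maximal minors are polynomials in $(A,B)$. It suffices to find one pair $(A,B)$, positive or not, for which it has only the zero solution. Take $A=wA_0$ and $B=wB_0$, where $A_0\in\mathcal P_{r_1+1}$ and $B_0\in\mathcal P_{r_2+1}$ are coprime and $w\in\mathcal P_{\kappa-1}$ vanishes at no node. Then $B_0a-A_0b$ has degree $r_1+r_2+1<\kappa$ and vanishes at all nodes, so it is zero. Hence $A_0$ divides $a$, which forces $a=b=0$.

So $P=Q=0$ for almost every $\mathbf x$, and Lemma 1(i) gives $\mathbf X=\mathbf x\mathbf x^*$. ∎

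Each sample has produced three equations: one for $P$, one for $Q$, and one in (6). To show that no design does better, we start from pairs $(A,B)$ with a large common factor. These form a thin set, but their ambiguities persist in the SDP on an open set nearby.

**Lemma 3.** *Let $0\le J\le d_1$, with $J$ even if $\mathbb F=\mathbb C$, and put $r=d_1+d_2-2J$. Suppose that*

*(I) $m\le J+1$ and $r\ge J-1$, or*

*(II) $m\le J$ and $r=J-2$.*

*Then every design of size $m$ fails on a nonempty open set.*

*Proof.* Let $\mathcal L=\mathcal P_{d_1-J}\times\mathcal P_{d_2-J}$. By the parity assumption, $\mathcal L$ contains positive pairs, and $\mathcal P_J$ and $\mathcal P_r$ contain positive elements. For each positive $\ell=(a,b)\in\mathcal L$ consider
$$
T_\ell:\mathcal P_J\to\mathbb R^m,\qquad T_\ell u=\mathcal M(ua,-ub).
$$

*Step 1: the surjective case.* Suppose some $T_\ell$ is onto. Choose $u$ with $T_\ell u=-\mathcal M(1,1)$. Then $(P,Q)=(1+ua,\,1-ub)$ lies in $\ker\mathcal M$. At the pair of functions $(A,B)=(a,b)$ we have $BP+AQ=a+b>0$. This remains positive for all nearby $(A,B)\in\mathcal P_{d_1}\times\mathcal P_{d_2}$, and Lemma 1(ii) applies.

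*Step 2: a smooth family of kernels.* Suppose now that no $T_\ell$ is onto. Then $\dim\ker T_\ell\ge J+2-m$, which is at least $1$ in case (I) and at least $2$ in case (II). The positive $\ell$ at which $T_\ell$ has maximal rank form a nonempty open set. This set contains a coprime pair $\ell_0=(a_0,b_0)$.

The rank is constant near $\ell_0$, so there is a smooth choice of a nonzero $u(\ell)\in\ker T_\ell$. In case (II) choose a second smooth $v(\ell)\in\ker T_\ell$, linearly independent of $u(\ell)$. In case (I) put $v(\ell)=0$. Write $u_0=u(\ell_0)$ and $v_0=v(\ell_0)$.

*Step 3: a surjective linear map.* There are positive forms $G_0\in\mathcal P_J$ and $\tau\in\mathcal P_r$ with
$$
G_0\mathcal P_r+u_0\mathcal P_r+\mathbb R\,v_0\tau=\mathcal P_{J+r}.\tag{7}
$$
In case (I), this follows from (4) for any positive $\tau$ and any positive $G_0$ coprime to $u_0$, because $J+r\ge2J-1$. In case (II) we have $J\ge2$, so we can also require $G_0\notin\operatorname{span}\{u_0,v_0\}$. Positive forms span $\mathcal P_r$, so Lemma 2 supplies $\tau$.

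For a pair of forms define $\omega(P,Q)=a_0Q-b_0P$. By (4), $\omega$ maps $\mathcal L$ onto $\mathcal P_r$. Choose $\ell_0'\in\mathcal L$ with $\omega(\ell'_0)=\tau$. We claim that
$$
\Lambda(\dot\ell,\dot G,\dot\ell',\dot\lambda)=G_0\dot\ell+\dot G\ell_0+u_0\dot\ell'+\dot\lambda\,v_0\ell_0'
$$
maps $\mathcal L\times\mathcal P_J\times\mathcal L\times\mathbb R$ onto $\mathcal P_{d_1}\times\mathcal P_{d_2}$. By (7), $\omega\circ\Lambda$ is onto $\mathcal P_{J+r}$. By coprimality, the kernel of $\omega$ in $\mathcal P_{d_1}\times\mathcal P_{d_2}$ is $\mathcal P_J\,\ell_0$, which lies in the range of $\Lambda$. This proves the claim.

*Step 4: an open set of failures.* For $\ell$ near $\ell_0$, $G\in\mathcal P_J$, $\ell'=(a',b')\in\mathcal L$ and $\lambda\in\mathbb R$, define
$$
\Phi(\ell,G,\ell',\lambda)=G\ell+\big(u(\ell)+\lambda v(\ell)\big)\ell'.
$$
Its differential at $p_\varepsilon=(\ell_0,G_0,\varepsilon\ell_0',0)$ is
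$$
G_0\dot\ell+\dot G\ell_0+u_0\dot\ell'+\varepsilon\big(\dot\lambda v_0+Du(\ell_0)\dot\ell\big)\ell_0'.
$$
Replacing $\dot\lambda$ by $\dot\lambda/\varepsilon$ does not change the range, and the resulting map tends to $\Lambda$ as $\varepsilon\to0$. So for small $\varepsilon>0$, the map $\Phi$ is a submersion at $p_\varepsilon$ and $\Phi(p_\varepsilon)$ is positive. At this point we also have $ab'-a'b=\varepsilon\tau>0$.

It follows that every pair in some nonempty open set of positive pairs can be written as
$$
A=Ga+wa',\qquad B=Gb+wb',
$$
with $a,b>0$, $ab'-a'b>0$ and $0\ne w\in\ker T_{(a,b)}$. The nonzero pair $(P,Q)=(wa,-wb)$ lies in $\ker\mathcal M$, and
$$
BP+AQ+tPQ=w^2\,(ab'-a'b-t\,ab)\ge0
$$
for small $t>0$. Lemma 1(ii) completes the proof. ∎

*Proof of Theorem 1(b).* For $\mathbb F=\mathbb R$ take $J=\kappa-1$. Then $J\le d_1$ and $3J\le d_1+d_2+1$, so (I) holds.

For $\mathbb F=\mathbb C$ take $J=2\lfloor m/2\rfloor$. Then $J\le2L_1-2=d_1$ and $r=2N-4-2J$. The even number $3J$ is smaller than $2N$. If $3J\le2N-4$, then $r\ge J$ and (I) holds. Otherwise $3J=2N-2$. Then $3m<2N$ forces $m=J$, and $r=J-2$, so (II) holds. ∎

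*Remark.* The design (5) also tolerates noise. Fix an $\mathbf x$ covered by the proof of (a). That proof shows that
$$
\|\mathcal M(P,Q)\|+\max_\theta\,(BP+AQ)_-
$$
vanishes only at $P=Q=0$, where $(\cdot)_-$ is the negative part. This function is continuous and positively homogeneous, so it dominates a multiple of $\|(P,Q)\|$. If $\mathbf X\succeq0$ matches the data within $\varepsilon$, identity (8) below gives $BP+AQ\ge-O(\varepsilon)$. Hence $\mathbf X$ matches both full autocorrelations within $O(\varepsilon)$. Error estimates in terms of the full data therefore carry over, with a constant depending on $\mathbf x$.

## IV. Truncated Autocorrelations

The most direct way to use less of an autocorrelation is to keep only its first lags. For complex signals of equal length we can decide every such design.

**Theorem 2.** *Let $\mathbb F=\mathbb C$, $L_1=L_2=L$ and $1\le k_1,k_2\le L$. Consider the design that measures the lags $0,\dots,k_i-1$ of the autocorrelation of $\mathbf x_i$, for $i=1,2$. It recovers almost every $\mathbf x$ if*
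$$
k_1+k_2\ge L\qquad\text{and}\qquad(k_1,k_2)\ne(L/2,L/2).
$$
*In all other cases it fails on a nonempty open set.*

*Remark.* This design has size $2(k_1+k_2)-2$. For $L\ge3$, truncation therefore needs exactly $2L-2$ of the $4L-2$ real numbers in the autocorrelations. The design (5) uses $\lfloor4L/3\rfloor+1$.

The proof is in Appendix B. The errors $P$ and $Q$ are now band-pass functions. For sufficiency we use a device of Logan [11], who combines two band-pass signals and their Hilbert transforms into a low-pass function with too many zeros. The counterexample for $k_1+k_2<L$ is modelled on the extremal polynomials for one-signed intervals in [12], [13].

## V. Conclusion

Among fixed linear measurements of the autocorrelations, we found the least number with which the lifted SDP deconvolves almost every pair. The answer is exact for real signals. For complex signals it is exact unless $3\mid N$ and $L_2<2L_1$, where a gap of one remains in general. Since two measurements give identifiability, nearly all of the side information is needed only to make the relaxation exact.

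Our lower bounds do not estimate the measure of the failure set, so the threshold for high-probability recovery of random signals is left open. They also do not cover designs chosen after the convolution is observed, or quadratic measurements that are not linear functions of the autocorrelations.

## Appendix A: Proof of Lemma 1

(i) Write $\mathbf X=\sum_\nu\mathbf h_\nu\mathbf h_\nu^*$, and let $H_{\nu,1},H_{\nu,2}$ be the polynomials of the two blocks of $\mathbf h_\nu$. For any $\mathbf X\succeq0$, expanding the squares and using $|C|^2=AB$ gives
$$
\sum_\nu|X_2H_{\nu,1}-X_1H_{\nu,2}|^2=BP+AQ-2\operatorname{Re}\big(\overline C\,(C_{\mathbf X}-C)\big).\tag{8}
$$
With $C_{\mathbf X}=C$ this proves (2). If also $P=Q=0$, then $X_2H_{\nu,1}=X_1H_{\nu,2}$ for all $\nu$. By regularity each $\mathbf h_\nu$ is a multiple of $\mathbf x$. Thus $\mathbf X=c\,\mathbf x\mathbf x^*$, and $A_{\mathbf X}=A$ gives $c=1$.

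(ii) For small $t>0$ the matrix
$$
\Gamma'=\begin{pmatrix}A+tP&C\\ \overline C&B+tQ\end{pmatrix}
$$
has a positive diagonal and determinant $t(BP+AQ+tPQ)\ge0$. So it is positive semidefinite for all $\theta$.

We use the matrix Fejér–Riesz theorem [14]. It states that a positive semidefinite $2\times2$ trigonometric matrix polynomial of degree at most $n$ equals $\mathbf H(z)\mathbf H(z)^*$ on $|z|=1$, for some $2\times2$ matrix polynomial $\mathbf H$ of degree at most $n$.

Put $s=n_2-n_1$ and $\mathbf D=\operatorname{diag}((1+z)^s,1)$. Then $\mathbf D\Gamma'\mathbf D^*$ has degree at most $n_2$, so it equals $\mathbf H\mathbf H^*$ with $\deg\mathbf H\le n_2$. The first row of $\mathbf H$ has squared norm $|1+z|^{2s}(A+tP)$ on the circle, so its entries are divisible by $(1+z)^s$. The columns of $\mathbf D^{-1}\mathbf H$ are therefore the polynomial pairs of two vectors $\mathbf h_1,\mathbf h_2\in\mathbb C^N$.

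The matrix $\mathbf X=\mathbf h_1\mathbf h_1^*+\mathbf h_2\mathbf h_2^*$ satisfies $\Gamma_{\mathbf X}=\Gamma'$. If $\mathbb F=\mathbb R$, then $\Gamma'$ has real Fourier coefficients, and we replace $\mathbf X$ by its real part. In both cases $\mathbf X$ solves (1). It differs from $\mathbf x\mathbf x^*$ because $(P,Q)\ne0$. ∎

## Appendix B: Proof of Theorem 2

Assume $k_1\le k_2$ and put $n=L-1$. Let $V_k$ be the space of real trigonometric polynomials with frequencies $k\le|j|\le n$. The kernel of the design is $V_{k_1}\times V_{k_2}$. We use two classical facts.

**Alternation.** If $W\in\mathcal P_d$ is alternately $\ge0$ and $\le0$ at $d+2$ increasing points of an interval shorter than $2\pi$, then $W=0$. Indeed, after a shift the points lie in $(-\pi,\pi)$, where $W=\cos^d(\theta/2)\,p(\tan(\theta/2))$ with $\deg p\le d$. The divided difference of $p$ on the corresponding points vanishes and all its terms have the same sign, so $p=0$.

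**Sturm–Hurwitz** (see [15]). A nonzero real trigonometric polynomial with no frequency of absolute value below $k$ changes sign at least $2k$ times per period. Rescaling $\theta$ gives the same count on $[0,2\pi)$ for half-integer frequencies.

### A. Sufficiency

The hypotheses say that $n-k_1<k_2$ and $L<2k_2$. By Lemma 1(i), it suffices to show that the positive pairs $(A,B)$ for which (2) has a nonzero solution in $V_{k_1}\times V_{k_2}$ lie in a proper algebraic set.

Let $(P,Q)$ be such a solution. If one component vanished, the other would be nonnegative with mean zero. So both are nonzero, and $k_2\le n$. On the circle write $P=\operatorname{Re}F$ and $Q=\operatorname{Re}H$, where $F,H$ are polynomials of degree at most $n$, divisible by $z^{k_1}$ and $z^{k_2}$ respectively.

*Step 1: $F/H$ is real on the circle.* Let $H$ have $p$ zeros on the circle, counted with multiplicity. Then
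$$
H(e^{\mathrm i\theta})=\rho(\theta)h(\theta),\qquad h(\theta)=e^{\mathrm ip\theta/2}H_0(e^{\mathrm i\theta}),
$$
where $\rho$ is a product of $p$ factors $\sin((\theta-\alpha)/2)$. The polynomial $H_0$ has no zeros on the circle and is divisible by $z^{k_2}$.

Put $W=\operatorname{Im}(h\overline F)$. The frequencies of $\rho W=\operatorname{Im}(H\overline F)$ have absolute value at most $n-k_1\le k_2-1$. Since the top frequency of $\rho$ is $p/2$, we get $W\in\mathcal P_{2k_2-2-p}$.

By the argument principle, the argument of $h$ grows by at least $2\pi k_2$ over a period. So there are $2k_2$ increasing points, in an interval shorter than $2\pi$, at which $h=\pm\mathrm i|h|$ with alternating signs. At these points $Q=0$, hence $P\ge0$ by (2), and $W=\pm|h|P$. Alternation gives $W=0$.

*Step 2: counting parameters.* By Step 1, $F/H$ is a real rational function of $\tan(\theta/2)$. So $F/H=a/b$ with coprime $a,b\in\mathcal P_\mu$ for some $\mu$. The self-reciprocal polynomials $\hat a=z^{\mu/2}a$ and $\hat b=z^{\mu/2}b$ are coprime, and at least one has degree $\mu$. Hence
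$$
F=\hat aK,\qquad H=\hat bK,\qquad\deg K\le n-\mu .
$$
Let $s$ and $\nu$ be the orders of vanishing of $\hat b$ and $K$ at $0$. Then $s+\nu\ge k_2$. Also $2s\le\mu$, and as a function $b$ lies in $\mathcal P_{\mu-2s}$.

We have $P=aU$ and $Q=bU$ with $U=\operatorname{Re}(z^{\mu/2}K)$. The lowest frequency of $U$ is $\nu+\mu/2\ge k_2$, so $U$ changes sign at least $2k_2$ times. Inequality (2) reads
$$
(Ba+Ab)\,U\ge0,\tag{9}
$$
so $Ba+Ab$ vanishes at $2k_2$ points determined by $K$. These are independent linear conditions on $(A,B)$, because $a,b$ have no common zero and $\mathcal P_{2n}$ interpolates any values at $2k_2\le2n$ points.

Fix one of the finitely many triples $(\mu,s,\nu)$. Up to positive scalings of $(a,b)$ and of $K$, the number of real parameters in $(a,b,K)$ is at most
$$
(\mu+1)+(\mu-2s+1)+2(n-\mu-\nu+1)-2=2(L-s-\nu)\le2(L-k_2)<2k_2 .
$$
For each parameter value, the solutions $(A,B)$ of (9) lie in a subspace of codimension at least $2k_2$. Their union is therefore a semialgebraic set of less than full dimension, and it lies in a proper algebraic set.

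### B. Failure for $k_1+k_2<L$

Increasing $k_2$ only shrinks the kernel, so we may assume $k_1+k_2=n$. Put $M=k_1+2k_2\ge3k_1$ and consider the grid $\varphi_j=2\pi j/M$, $0\le j<M$. Let $E=\{\varphi_0,\varphi_3,\dots,\varphi_{3(k_1-1)}\}$, and let $\Omega$ be the rest of the grid.

First, some $P_0\in V_{k_1}$ is positive on $\Omega$. Otherwise Gordan's alternative gives a nonzero grid function $w\ge0$ that vanishes on $E$ and is orthogonal to $V_{k_1}$ on the grid. The frequencies of $V_{k_1}$ cover the residues $k_1,\dots,M-k_1$ modulo $M$. So $w$ is the restriction of an element of $\mathcal P_{2k_1-2}$. Alternation at the $2k_1$ points $\varphi_{3j},\varphi_{3j+1}$, $0\le j<k_1$, gives $w=0$, a contradiction.

Next put
$$
Q_0=\pm\sin\frac{M\theta}2\prod_{\varphi\in E}\sin\frac{\theta-\varphi}2,\qquad Q_1=g(\theta)\cos\frac{M\theta}2,
$$
where $g\in\mathcal P_{k_1}$ is chosen by interpolation so that $Q_1=1$ on $E$. Both functions lie in $V_{k_2}$, since $(M-k_1)/2=k_2$ and $(M+k_1)/2=n$.

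The zeros of $Q_0$ are double on $E$ and simple on $\Omega$. Exactly two simple zeros lie between $\varphi_{3j}$ and $\varphi_{3j+3}$ for $0\le j<k_1-1$. So we can choose the sign to make $Q_0\ge0$ near every point of $E$. For small $\varepsilon>0$, all real zeros of $Q=Q_0+\varepsilon Q_1$ then lie close to $\Omega$, where $P_0>0$. Hence $P_0+cQ^2>0$ for some large $c$.

Finally take $c'>c\max|Q|$ and set
$$
A=c'+cQ,\qquad B=1,\qquad P=P_0-c'Q\in V_{k_1}.
$$
Then $A,B>0$ and $BP+AQ=P_0+cQ^2>0$. This persists for nearby $(A,B)$, so Lemma 1(ii) gives an open set of failures.

### C. Failure for $k_1=k_2=L/2$

Put $k=L/2$, $U_0=\cos k\theta$ and $(A_0,B_0)=(2,\,2+U_0)$. For $(A,B,c)$ near $(A_0,B_0,1)$, the function $R=B-cA$ has exactly $2k$ zeros $\psi_j(A,B,c)$ per period. They are simple, depend smoothly on the data, and lie near the zeros $\psi_j^0$ of $U_0$.

Consider the $2k$ equations $U(\psi_j(A,B,c))=0$ in the unknowns $(U,c)\in V_k\times\mathbb R$. At the base point their derivative is
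$$
(\dot U,\dot c)\mapsto\big(\dot U(\psi_j^0)+2\dot c\big)_{j=1}^{2k}.
$$
This map is onto $\mathbb R^{2k}$, because the $\psi_j^0$ are equispaced and the frequencies $0,\pm k,\dots,\pm(2k-1)$ cover all residues modulo $2k$. By the implicit function theorem, every $(A,B)$ near $(A_0,B_0)$ admits a solution $(U,c)$ near $(U_0,1)$.

Then $U$ and $R$ have the same simple zeros and the same signs, so $R/U$ extends to a positive continuous function. The nonzero pair $(P,Q)=(U,-cU)\in V_k\times V_k$ satisfies
$$
BP+AQ+tPQ=U^2\,(R/U-tc)\ge0
$$
for small $t>0$, and Lemma 1(ii) applies. ∎
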